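\documentclass[12pt,twoside,reqno]{amsart}
\usepackage{mathptmx,amsmath,amssymb,amsthm,enumerate}
\usepackage[colorlinks=true,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\vol}{\operatorname{vol}}
\newcommand{\lev}{\operatorname{lev}}
\newcommand{\diam}{\operatorname{diam}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title[Almost sure convergence under a level-set error bound]
{Almost sure convergence under the level-set subdifferential error bound: the sharp constant at the critical exponent}
\author{Claude}
\date{Autonomous unpublished manuscript}
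\maketitle

{\small\noindent{\bf Abstract.}
We study the proximal point method and the gradient method, for a function with $L$-Lipschitz gradient and a constant step size below $1/L$, under the level-set subdifferential error bound (LSEB) with exponent $2$. At this exponent the LSEB no longer implies the Kurdyka-{\L}ojasiewicz property, and bounded sequences need not converge. Suppose that, at each cluster point of a bounded proximal sequence, the function is locally $C^3$, its third derivative has norm at most $M$, and the LSEB holds with constant $\mu$. We prove that if $\mu M<4/(\sqrt3\ln2)$, then, outside a null set of initial points, the sequence has finite length and converges to a second-order critical point. The same holds for the gradient method, with the threshold multiplied by a factor that tends to $1$ as the step size tends to $0$. Via Moreau envelopes, it extends to weakly convex functions whose envelope is $C^3$ near the cluster points. The number $4/(\sqrt3\ln 2)$ is the best constant valid in all dimensions: for every larger value of $\mu M$ there is a smooth example on which both methods, with any small step size, fail to converge from an open set of initial points.\par}

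\section{Introduction}

Error bounds are a main tool for proving that descent methods converge on nonconvex problems. The most widely used one is the Kurdyka-{\L}ojasiewicz (KL) inequality, under which bounded descent sequences have finite length \cite{AMA,ABS}, and whose exponent has a well developed calculus \cite{LP,YLP}. Zhu et al.\ \cite{ZDLZ} proposed the weaker level-set subdifferential error bound (LSEB),
\[
d^{\gamma}(x,\lev_{\le f(\bar x)}f)\le\mu\, d(0,\partial f(x)),
\]
and showed that for $\gamma=1$ it can replace the KL inequality in proofs of linear convergence.

The two conditions were compared by Bai et al.\ \cite{Bai} for weakly convex functions, and by Wang et al.\ \cite{Wang} for prox-regular functions. By \cite[Proposition 3.1]{Wang}, the LSEB with exponent $\gamma$ gives the KL exponent $\max\{\frac{\gamma}{1+\gamma},\frac\gamma2\}$, which is below $1$ exactly when $\gamma<2$. Wang et al.\ also showed that the LSEB passes to Moreau envelopes. They closed by asking for functions that satisfy the LSEB but not the KL inequality, and for the behavior of algorithms on such functions. For smooth functions this question begins at $\gamma=2$.

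A second line of work concerns the nature of the limit. For almost every initial point, the gradient and proximal point methods do not converge to a strict saddle \cite{LSJR,PP,LPPSJR}; see \cite{DD} for weakly convex functions and \cite{MB} for varying step sizes. These theorems rest on the center-stable manifold of a single fixed point, so they say nothing about a sequence that has no limit. To conclude that a randomly started method reaches a second-order critical point, one first proves that every bounded sequence converges, by the KL inequality or by isolation of the critical points. Stochastic gradient descent is known to avoid whole manifolds of strict saddles \cite{MHKC}, but that result uses noise and a uniform gap in the spectrum of the Hessian.

Motivated by the question of \cite{Wang}, we treat the exponent $\gamma=2$, where this two-step argument breaks down. Let $\nabla f$ be $L$-Lipschitz and let the step size $\lambda$ be less than $1/L$. Suppose that at each cluster point of a bounded proximal sequence, $f$ is locally $C^3$, $\|\nabla^3f\|\le M$, and the LSEB holds with exponent $2$ and constant $\mu$. Theorem \ref{main} states that if
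\begin{equation}\label{cstar}
\mu M<C_*:=\frac{4}{\sqrt3\,\ln2}\approx3.33,
\end{equation}
then, unless the initial point lies in a fixed null set, the sequence has finite length and its limit is a second-order critical point. For the gradient method we prove the same with the threshold $C_*\frac{1-\lambda L}{1+\lambda L}$. The threshold involves neither the dimension nor the size of the negative curvature. The exceptional set cannot be removed (Example \ref{ex}), so convergence and saddle avoidance have to be proved together. Theorem \ref{sharp} shows that $C_*$ cannot be increased when the dimension is unrestricted, and that no exponent $\gamma>2$ suffices. We do not decide the case $\mu M=C_*$.

The main step is Proposition \ref{curv}, which does not use the LSEB. It says that along almost every bounded sequence whose gradients are $O(k^{-1/2})$, the negative curvature at the $k$th iterate is bounded by the mean path length from that iterate to the first $2k$ iterates. The LSEB gives an estimate in the opposite direction, and a Hardy-type inequality shows that the two together force finite length.

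Several ingredients have known origins. Invariant cones and volume estimates for orbit segments are classical in hyperbolic dynamics \cite{BR}. The estimate \eqref{lyap} below is in the spirit of Burguet's bound, for $C^\infty$ maps, on the Lyapunov exponents of almost every point \cite{Bur}; we need finite smoothness, a power-type error term, and spectral gaps that open and close. Our examples use a spiral of the type in \cite{PdM,AMA}, and the mechanism behind Theorem \ref{sharp} is a delayed loss of stability \cite{Nei}.

Section \ref{s2} fixes the notation. Section \ref{s3} proves the curvature estimate. Section \ref{s4} contains the convergence theorem and its version for Moreau envelopes. Section \ref{s5} proves sharpness and gives an example, and Section \ref{s6} concludes.

\section{Preliminaries}\label{s2}

We write $\|\cdot\|$ for the Euclidean norm and the operator norm, $d(x,S)$ for the distance from $x$ to $S$, and $\vol$ for Lebesgue measure in the Euclidean space under consideration. The letter $C$ denotes positive constants that may change from line to line.

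Let $f:\R^n\to(-\infty,\infty]$ be proper and closed, with limiting subdifferential $\partial f$ and level sets $\lev_{\le t}f=\{x:f(x)\le t\}$. Its Moreau envelope and proximal mapping are
\[
e_\lambda f(x)=\inf_y\Big\{f(y)+\frac{\|y-x\|^2}{2\lambda}\Big\},\qquad
P_\lambda f(x)=\operatorname*{argmin}_y\Big\{f(y)+\frac{\|y-x\|^2}{2\lambda}\Big\}.
\]

\begin{definition}[\cite{ZDLZ,Wang}]
The function $f$ satisfies the LSEB at $\bar x$ with exponent $\gamma$ and constant $\mu$ if there are $\eta,\nu>0$ such that
\[
d^\gamma(x,\lev_{\le f(\bar x)}f)\le\mu\,d(0,\partial f(x))
\]
whenever $\|x-\bar x\|<\eta$ and $f(\bar x)<f(x)<f(\bar x)+\nu$.
\end{definition}

The distance on the left is at most $\|x-\bar x\|$. Hence the LSEB with exponent $\gamma$ implies the LSEB with any larger exponent and any positive constant.

Where $f$ is $C^3$, let $h_1(x)\le\dots\le h_n(x)$ be the eigenvalues of $\nabla^2f(x)$, and put
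\[
\sigma(x)=\max\{0,-h_1(x)\},\qquad \|\nabla^3f(x)\|=\max_{\|v\|=1}|\nabla^3f(x)[v,v,v]|.
\]
By Banach's theorem \cite{Ban}, the last number equals the norm of $\nabla^3f(x)$ as a trilinear form. A critical point is a \emph{strict saddle} if $\sigma>0$ there, and is \emph{second-order critical} otherwise.

\begin{definition}
Condition $\mathrm E(\mu,M)$ holds at $\bar x$ if $f$ is $C^3$ near $\bar x$, $\|\nabla^3f(\bar x)\|\le M$, and $f$ satisfies the LSEB at $\bar x$ with exponent $2$ and constant $\mu$.
\end{definition}

From now on, $f:\R^n\to\R$ has an $L$-Lipschitz gradient and $0<\lambda<1/L$. We consider $x_{k+1}=\Phi(x_k)$ for the proximal point method and the gradient method, and attach to each a function $g$ and a number $\vartheta$:
\begin{align*}
&\text{(PP)}\quad \Phi=P_\lambda f=(I+\lambda\nabla f)^{-1},&& g(h)=(1+\lambda h)^{-1},&&\vartheta=1;\\
&\text{(GM)}\quad \Phi=I-\lambda\nabla f,&& g(h)=1-\lambda h,&&\vartheta=\frac{1+\lambda L}{1-\lambda L}.
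\end{align*}
Put $\alpha=1-\lambda L$. In both cases $\Phi$ is a bijection, and $\Phi$ and $\Phi^{-1}$ are $1/\alpha$-Lipschitz. Where $f$ is smooth, $D\Phi(x)$ equals $g(\nabla^2f(\Phi(x)))$ for (PP) and $g(\nabla^2f(x))$ for (GM). On $[-L,L]$ the function $g$ takes values in $[\alpha,1/\alpha]$, and $g'\le-\lambda/4$. Moreover, for $\sigma\in[0,L]$, $D\ge0$ and $h\in[-L,L]$,
\begin{equation}\label{logg}
h\le-\sigma+D\quad\Longrightarrow\quad\ln g(h)\ge\lambda'(\sigma-\vartheta D),
\end{equation}
where $\lambda'=\lambda$ for (PP) and $\lambda'=\lambda/(1+\lambda L)$ for (GM). For (PP) this follows from $\ln g(h)\ge-\lambda h$. For (GM) it follows from $\ln g(-\sigma)\ge\lambda'\sigma$ and $|(\ln g)'|\le\lambda/(1-\lambda L)$.

Both methods satisfy
\begin{equation}\label{descent}
f(x_{k+1})\le f(x_k)-\frac1{2\lambda}\|x_{k+1}-x_k\|^2 .
\end{equation}
Put $s_k=\lambda\|\nabla f(x_k)\|$. Then $\|x_k-x_{k-1}\|$ equals $s_k$ for (PP) and $s_{k-1}$ for (GM). Let $\ell_{jk}$ be the length of the polygonal path through the iterates between $x_j$ and $x_k$. If $\{x_k\}$ is bounded, then $s_k\to0$, and the set $\Omega$ of its cluster points is a compact set of critical points. On $\Omega$, $f$ takes the constant value $f_\infty=\lim f(x_k)$.

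Let $\mathcal O$ be the open set of points near which $f$ is $C^3$. We call $x_0$ \emph{regular} if $\{x_k\}$ is bounded and $\Omega\subseteq\mathcal O$.

\section{Negative curvature along almost every sequence}\label{s3}

We first bound the volume of a set whose images under $\Phi$ all remain small. The set may be thin in one direction and strongly contracted in others, so Jacobians are of no use. We follow its width instead. For a nonempty compact subset $Y$ of a Euclidean space $E$ with closed unit ball $B_E$, define
\[
w(Y)=\sup_{r>0}\frac{r\,\vol(Y)}{\vol(Y+rB_E)} .
\]

\begin{lemma}\label{width}
Let $\dim E=m\ge1$.
\begin{enumerate}
\item[(a)] Let $F\ne\{0\}$ be a subspace of $E$. Then $w(Y)$ is at most the supremum of the widths of the nonempty slices $Y\cap(c+F)$, each computed in $c+F$. In particular, $w(Y)\le\diam Y$.
\item[(b)] Let $\dim E'=m$, let $B:E\to E'$ be linear with $\|B\xi\|\ge a\|\xi\|$ for some $a>0$, and let $\zeta:E\to E$ be $\delta$-Lipschitz with $\delta<1$. Then $G=B\circ(I+\zeta)$ satisfies
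\[
w(G(Y))\ge a\,(1-\delta)^{m+1}(1+\delta)^{-m}\,w(Y).
\]
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Let $W$ be the supremum. Each nonempty slice $Y_c$ satisfies $r\vol(Y_c)\le W\vol(Y_c+rB_F)$, and $Y_c+rB_F$ lies in the corresponding slice of $Y+rB_E$. Integration over $c\in F^\perp$ gives the first claim. On a line, $\vol(Y+rB_E)\ge2r$, so $w(Y)\le\diam Y$. The general case follows by slicing with lines.

(b) The map $G$ is a bijection that multiplies distances by at least $a'=a(1-\delta)$. Hence $G(Y)+a'rB_{E'}\subseteq G(Y+rB_E)$. Also, $G$ multiplies the volume of any compact set by a factor between $(1-\delta)^m|\det B|$ and $(1+\delta)^m|\det B|$. Now use the radius $a'r$ in the definition of $w(G(Y))$.
\end{proof}

Let $A$ be a symmetric matrix with eigenvalues $a_1\ge\dots\ge a_n$. We call $i$ an \emph{$\eps$-gap index} of $A$ if $i=n$ or $a_i-a_{i+1}\ge\eps$.

\begin{lemma}\label{volume}
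There is $\eps_0>0$, depending only on $n$ and $\alpha$, such that the following holds for $0<\eps\le\eps_0$. Let $A_0,\dots,A_N$ be symmetric matrices with eigenvalues $a_1(j)\ge\dots\ge a_n(j)$ in $[\alpha,1/\alpha]$. Let $S_0,\dots,S_N$ be nonempty compact sets of diameter at most $1$. Assume that, for $j<N$:
\begin{enumerate}
\item[(i)] $\Phi(S_j)\subseteq S_{j+1}$ and $\|A_{j+1}-A_j\|\le\eps^3$;
\item[(ii)] $\|\Phi(x)-\Phi(x')-A_j(x-x')\|\le\eps^3\|x-x'\|$ for all $x,x'\in S_j$.
\end{enumerate}
Let $i_j$ be an $\eps$-gap index of $A_j$, with $i_0\ge\dots\ge i_p\le\dots\le i_N$ for some $p$. Then
\[
\vol(S_0)\le3^n\prod_{j=0}^{N-1}\frac{e^{\eps}}{a_{i_j}(j)} .
\]
\end{lemma}

\begin{proof}
When $i=n$ or $a_i(j)>a_{i+1}(j)$, let $P_j^i$ be the orthogonal projector onto the span $E_j^i$ of the eigenvectors for the $i$ largest eigenvalues of $A_j$. Let
\[
K_j^i=\{v:\|v-P_j^iv\|\le\|P_j^iv\|\}.
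\]
These cones increase with $i$. Call $X$ \emph{$(j,i)$-flat} if it is a nonempty compact subset of $S_j$ with $X-X\subseteq K_j^i$. Let $W_j^i$ be the supremum of $w(P_j^iX)$, computed in $E_j^i$, over all such $X$.

\emph{Step 1: changing the index.} Let $i'\le i$, and let $X$ be $(j,i)$-flat. A slice of $P_j^iX$ parallel to $E_j^{i'}$ is a translate of $P_j^{i'}X_c$, where $X_c=\{x\in X:(P_j^i-P_j^{i'})x=c\}$. For $v\in X_c-X_c$ we have $P_j^iv=P_j^{i'}v$, so $X_c$ is $(j,i')$-flat. Lemma \ref{width}(a) gives
\begin{equation}\label{index}
W_j^i\le W_j^{i'}\qquad(i'\le i).
\end{equation}

\emph{Step 2: one iteration.} Fix $j<N$, and write $i=i_j$, $a=a_i(j)$ and $P=P_j^i$. By Weyl's inequality and the Davis-Kahan theorem \cite{Bha}, the projector $P'=P_{j+1}^i$ is well defined and $\|P'-P\|\le C\eps^2$. In this proof $C$ depends only on $n$ and $\alpha$. Let $x,x'\in S_j$ with $v=x-x'\in K_j^i$, and put $v^+=\Phi(x)-\Phi(x')$. Since $\|v\|\le2\|Pv\|$, condition (ii) gives
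\[
\|P'v^+\|\ge(a-C\eps^2)\|Pv\|,\qquad \|v^+-P'v^+\|\le(a-\eps+C\eps^2)\|Pv\|.
\]
For small $\eps_0$ it follows that
\begin{equation}\label{cone}
v^+\in K_{j+1}^i,\qquad\|P'v^+\|\ge e^{-\eps}a\|Pv\|.
\end{equation}
Let $B:E_j^i\to E_{j+1}^i$ be the restriction of $P'A_j$. Then $\|B\xi\|\ge(a-C\eps^2)\|\xi\|$. Since $P'A_j(I-P)=(P'-P)A_j(I-P)$, we also have
\[
\|P'v^+-BPv\|\le C\eps^2\|Pv\|.
\]

Now let $X$ be $(j,i)$-flat. Then $P$ is injective on $X$, and $\Phi(X)$ is $(j+1,i)$-flat by \eqref{cone}. By the last estimate, the map $Px\mapsto P'\Phi(x)$ on $PX$ has the form $B\circ(I+\zeta)$ with $\zeta$ being $C\eps^2$-Lipschitz. Extend $\zeta$ coordinatewise to a $C\eps^2$-Lipschitz map on $E_j^i$. For small $\eps_0$, Lemma \ref{width}(b) gives $w(P'\Phi(X))\ge e^{-\eps}a\,w(PX)$. Hence
\begin{equation}\label{onestep}
W_j^{i_j}\le\frac{e^\eps}{a_{i_j}(j)}\,W_{j+1}^{i_j}.
\end{equation}

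\emph{Step 3: conclusion.} Let $X$ be $(p,i_p)$-flat and $x,x'\in X$. For $j\ge p$ the indices do not decrease, so \eqref{cone} can be iterated up to time $N$. Since $\diam S_N\le1$, we get
\[
\|P_p^{i_p}(x-x')\|\le\prod_{j=p}^{N-1}\frac{e^\eps}{a_{i_j}(j)} .
\]
By Lemma \ref{width}(a), this product bounds $W_p^{i_p}$. For $j<p$ we have $i_{j+1}\le i_j$, so \eqref{onestep} and \eqref{index} can be applied alternately. They show that $W_0^n\le W_0^{i_0}\le\prod_{j<N}e^\eps/a_{i_j}(j)$. Finally, $S_0$ is $(0,n)$-flat, and the choice $r=1$ gives $\vol(S_0)\le3^nw(S_0)\le3^nW_0^n$.
\end{proof}

In general, an eigenvalue of the Hessian can change at the speed $\|\nabla^3f\|$. Along a path of nearly critical points it changes more slowly. This is the source of the factor $\sqrt3$ in \eqref{cstar}.

\begin{lemma}\label{eig}
Let $x_0$ be regular, with $s_j=O(j^{-1/2})$ and $\|\nabla^3f\|\le M$ on $\Omega$. Let $\Lambda>\frac{\sqrt3}2M$ and $\eps=k^{-1/12}$. Then, for all large $k$,
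\[
|h_i(x_j)-h_i(x_{j'})|\le\Lambda\ell_{jj'}+3\eps\qquad(1\le i\le n,\ \ j,j'\ge\eps k).
\]
\end{lemma}

\begin{proof}
Choose $M'>M$ with $\frac{\sqrt3}2M'<\Lambda$. For large $k$, the $\eps$-neighborhood of the path from $x_j$ to $x_{j'}$ lies in a fixed compact subset of $\mathcal O$ on which $\|\nabla^3f\|\le M'$. Since $\eps k=\eps^{-11}$, we have $\|\nabla f\|=O(\eps^{11/2})$ on the path. All estimates below are uniform as $k\to\infty$.

Let $\psi(h)=\operatorname{sign}(h)\max\{|h|-\eps,0\}$, so that $|\psi(h)-h|\le\eps$. Cut the path into arcs of length $\eps^2$ and one shorter arc. On the latter, $\psi(h_i)$ changes by at most $M'\eps^2\le\eps$. It therefore suffices to prove
\begin{equation}\label{arc}
|\psi(h_i(q))-\psi(h_i(p))|\le\Lambda\eps^2
\end{equation}
for the endpoints $p,q$ of an arc of length $\eps^2$.

If $D=\|q-p\|\le\eps^2/2$, then \eqref{arc} follows from Weyl's inequality. Assume $D>\eps^2/2$, put $e=(q-p)/D$, and let $z\in[p,q]$. From $\nabla f(q)-\nabla f(p)=D\nabla^2f(z)e+O(D^2)$ we obtain
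\begin{equation}\label{He}
\|\nabla^2f(z)e\|=O(\eps^2).
\end{equation}
The trapezoidal rule gives a point $z'\in[p,q]$ with
\[
f(q)-f(p)-\frac D2\langle\nabla f(p)+\nabla f(q),e\rangle=-\frac{D^3}{12}\nabla^3f(z')[e,e,e].
\]
The left side is $O(\eps^{15/2})$, while $D^3\ge\eps^6/8$. By the uniform continuity of $\nabla^3f$, the form $T=\nabla^3f(z)$ thus satisfies $T[e,e,e]=o(1)$.

The function $h_i$ is Lipschitz on $[p,q]$. Suppose that it is differentiable along $e$ at $z$. Take unit eigenvectors $y_t$ for $h_i(z+te)$ that converge, along a sequence $t\to0$, to a unit eigenvector $y$ for $h_i(z)$. The identity
\[
\big(h_i(z+te)-h_i(z)\big)\langle y_t,y\rangle=\big\langle(\nabla^2f(z+te)-\nabla^2f(z))y_t,y\big\rangle
\]
shows that the derivative equals $T[e,y,y]$. If $|h_i(z)|\ge\eps$, then $\langle y,e\rangle=O(\eps)$ by \eqref{He}. The vectors $v_\pm=(e\pm\sqrt2\,y)/\sqrt3$ then have norm $1+o(1)$, and
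\[
T[v_+,v_+,v_+]+T[v_-,v_-,v_-]=\frac{2}{3\sqrt3}T[e,e,e]+\frac4{\sqrt3}T[e,y,y].
\]
Hence $|T[e,y,y]|\le\frac{\sqrt3}2M'+o(1)\le\Lambda$. Where $|h_i|<\eps$, the function $\psi(h_i)$ is locally constant. So $\psi(h_i)$ is $\Lambda$-Lipschitz on $[p,q]$, which proves \eqref{arc}.
\end{proof}

For $k\ge1$, define
\[
m_k=\frac1{2k}\sum_{l=1}^{2k}\min\{l,2k-l\}\,s_l .
\]

\begin{proposition}\label{curv}
There is a null set $\mathcal N\subseteq\R^n$, depending only on $f$, $\lambda$ and the method, with the following property. Let $x_0\notin\mathcal N$ be regular, with $s_j=O(j^{-1/2})$ and $\|\nabla^3f\|\le M$ on $\Omega$. Then, for every $\Lambda>\frac{\sqrt3}2M$,
\begin{equation}\label{curvineq}
\sigma(x_k)\le\vartheta\Lambda\,m_k+O(k^{-1/12})\qquad(k\to\infty).
\end{equation}
\end{proposition}

\begin{proof}
For an integer $K\ge1$, let $Z_K=\{x:\|x\|\le K,\ d(x,\R^n\setminus\mathcal O)\ge1/K\}$ and
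\[
\mathcal X_K=\{x_0:\ x_j\in Z_K\text{ and }\|x_{j+1}-x_j\|\le Kj^{-1/2}\text{ for all }j\ge K\}.
\]
These sets are compact. Every regular $x_0$ with $s_j=O(j^{-1/2})$ lies in some $\mathcal X_K$. Fix $K$, let $k$ be large, and put $\eps=k^{-1/12}$ and $k_0=\lceil\eps k\rceil$.

\emph{Step 1: the indices.} For $x_0\in\mathcal X_K$ and $k_0\le j\le2k$, let $A_j=g(\nabla^2f(x_j))$. Its eigenvalues, in decreasing order, are $g(h_i(x_j))$. Let $i_k$ be the smallest $\eps$-gap index of $A_k$. Moving away from $k$ in either direction, let $i_j$ be the smallest $\eps$-gap index of $A_j$ that is not less than the index just chosen. Then $i_{k_0}\ge\dots\ge i_k\le\dots\le i_{2k}$. Put
\[
\Sigma_k(x_0)=\sum_{j=k_0}^{2k-1}\ln g\big(h_{i_j}(x_j)\big).
\]

\emph{Step 2: a null set.} We claim that there is $C_1=C_1(n,\alpha)$ such that, for almost every $x_0\in\mathcal X_K$,
\begin{equation}\label{lyap}
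\Sigma_k(x_0)\le C_1\eps k\qquad\text{for all large }k.
\end{equation}
Cover $Z_K$ by at most $C\eps^{-4n}$ closed cubes of side $\eps^4$, and let $q=\lceil\eps^{-3/2}\rceil$. An \emph{itinerary} is a choice of one cube for each of the times $k_0,k_0+q,k_0+2q,\dots$ up to $2k$. The logarithm of the number of itineraries is $O(\eps^{3/2}k\ln k)$, which is at most $\eps k$ for large $k$.

Let $S$ be the compact set of points of $\mathcal X_K$ whose iterates lie in the cubes of a given itinerary at these times. After time $k_0$ every step has length at most $K\eps^{11/2}$, so $q$ steps cover a distance at most $2K\eps^4$. Hence $S_j=\Phi^j(S)$ has diameter $O(\eps^4)$ for $k_0\le j\le2k$.

Suppose that $S$ contains a point $x_0$ with $\Sigma_k(x_0)>C_1\eps k$, and take the matrices $A_j$ and indices $i_j$ of this point. Then $\|A_{j+1}-A_j\|=O(\eps^{11/2})$, and $\|D\Phi-A_j\|=O(\eps^4)$ on the convex hull of $S_j$. The implied constants depend only on $f$, $\lambda$ and $K$. So for large $k$, Lemma \ref{volume} applies to $S_{k_0},\dots,S_{2k}$ and gives
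\[
\vol(S)\le\alpha^{-nk_0}\vol(S_{k_0})\le3^n\alpha^{-nk_0}e^{2\eps k-C_1\eps k}\le e^{-2\eps k},
\]
provided that $C_1$ is large enough. Summing over the itineraries, we see that the set of $x_0\in\mathcal X_K$ with $\Sigma_k(x_0)>C_1\eps k$ has outer measure at most $\exp(-k^{11/12})$. The Borel-Cantelli lemma proves \eqref{lyap}. Let $\mathcal N$ be the union over $K$ of the exceptional sets.

\emph{Step 3: the inequality.} Let $x_0$ be as in the statement. We may assume $\sigma(x_k)>0$, so that $h_1(x_k)=-\sigma(x_k)$. If $i$ is not an $\eps$-gap index of $A_j$, then $h_{i+1}(x_j)-h_i(x_j)\le4\eps/\lambda$. The choice of $i_k$, and every later change of index, passes only over such indices. Each therefore raises the selected eigenvalue by at most $4n\eps/\lambda$. Between $k$ and $j$ there are fewer than $n$ changes, and between consecutive changes we apply Lemma \ref{eig} to the fixed index. This gives
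\[
h_{i_j}(x_j)\le-\sigma(x_k)+\Lambda\ell_{jk}+C\eps\qquad(k_0\le j\le2k).
\]
Insert this in \eqref{logg}, sum over $j$, and use \eqref{lyap} and $k_0\sigma(x_k)\le C\eps k$. We obtain
\[
2k\,\sigma(x_k)\le\vartheta\Lambda\sum_{j=0}^{2k-1}\ell_{jk}+C\eps k .
\]
The last sum equals $\sum_{l=1}^{2k}\min\{l,2k-l\}\|x_l-x_{l-1}\|$. This is $2km_k$ for (PP), and $2km_k+O(\sqrt k)$ for (GM). Hence \eqref{curvineq} holds.
\end{proof}

\begin{remark}
Let $x_0\notin\mathcal N$ be regular, and suppose only that $f(x_k)-f_\infty=o(1/k)$. By \eqref{descent}, $\sum_{l\ge k}s_l^2=o(1/k)$, and hence $\sum_{l\le2k}l^2s_l^2=o(k)$. The Cauchy-Schwarz inequality gives $m_k\to0$. So every cluster point is second-order critical, whether or not the sequence converges.
\end{remark}

\section{Almost sure convergence under the LSEB}\label{s4}

The following Hardy-type lemma accounts for the factor $\ln2$ in \eqref{cstar}. Its proof is a weighted form of the classical method for homogeneous kernels \cite[Chapter IX]{HLP}.

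\begin{lemma}\label{hardy}
Let $s_k\ge0$ and $R_k=\sum_{l\ge k}s_l^2=O(1/k)$. Assume that, for some $0<\kappa<1/\ln2$,
\begin{equation}\label{hyp}
R_k\le\kappa\,s_km_k+Ck^{-1/12}s_k\qquad(k\ge1).
\end{equation}
Then $\sum_kk^{1+\beta}s_k^2<\infty$ for some $\beta>0$.
\end{lemma}

\begin{proof}
Let $u(t)=\max\{0,\min\{1,2t-1\}\}$. For $0\le\beta<1/6$, put
\[
\varphi_\beta(t)=\max\{t,1/t\}^\beta\,\frac{u(t)}{2t^2},\qquad c_\beta=\int_0^\infty\varphi_\beta(t)\,dt .
\]
Then $c_0=\ln2$ and $c_\beta\downarrow c_0$ as $\beta\downarrow0$. Fix $\beta\in(0,1/6)$ with $\kappa c_\beta<1/(1+\beta)$. For $N\ge1$, let
\[
\omega_k=\min\{k^\beta,N^{2\beta}k^{-\beta}\},\qquad J=\sum_kk\omega_ks_k^2 .
\]
We have $J<\infty$ because $R_k=O(1/k)$, and $\omega_k/\omega_l\le\max\{k/l,l/k\}^\beta$ for all $k,l$. The constants below do not depend on $N$.

Multiply \eqref{hyp} by $\omega_k$ and sum over $k$. On the left,
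\[
\sum_k\omega_kR_k=\sum_ls_l^2\sum_{k\le l}\omega_k\ge\sum_l\omega_ls_l^2\sum_{k\le l}(k/l)^\beta\ge\frac J{1+\beta}.
\]
On the right, use $m_k=\sum_l\frac l{2k}u(k/l)s_l$ and $2s_ks_l\le\frac kls_k^2+\frac lks_l^2$ to get
\[
\sum_k\omega_ks_km_k\le\frac14\sum_k\omega_ks_k^2\sum_lu(k/l)+\frac12\sum_l\omega_ls_l^2\sum_k\varphi_\beta(k/l).
\]
Since $u(k/l)$ is nonincreasing in $l$, we have $\sum_lu(k/l)\le\int_0^{2k}u(k/l)\,dl=2k\ln2$. Since $\varphi_\beta$ has bounded variation, $\sum_k\varphi_\beta(k/l)\le c_\beta l+C$. Also $\sum_l\omega_ls_l^2\le\sum_ll^\beta s_l^2<\infty$. Therefore
\[
\sum_k\omega_ks_km_k\le c_\beta J+C .
\]
Finally, $\sum_k\omega_kk^{-1/12}s_k\le J^{1/2}\big(\sum_kk^{\beta-7/6}\big)^{1/2}=CJ^{1/2}$. Altogether,
\[
\Big(\frac1{1+\beta}-\kappa c_\beta\Big)J\le C+CJ^{1/2}.
\]
Thus $J$ is bounded independently of $N$, and we let $N\to\infty$.
\end{proof}

We can now prove the main result.

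\begin{theorem}\label{main}
Let $f:\R^n\to\R$ have an $L$-Lipschitz gradient, let $0<\lambda<1/L$, and let $\{x_k\}$ be generated by {\rm(PP)} or {\rm(GM)} from a point $x_0$ outside the null set $\mathcal N$. Assume that:
\begin{enumerate}
\item[(i)] $\{x_k\}$ is bounded;
\item[(ii)] $\mathrm E(\mu,M)$ holds at every cluster point of $\{x_k\}$;
\item[(iii)] $\mu M<C_*/\vartheta$, where $C_*=4/(\sqrt3\ln2)$, $\vartheta=1$ for {\rm(PP)}, and $\vartheta=\frac{1+\lambda L}{1-\lambda L}$ for {\rm(GM)}.
\end{enumerate}
Then $\sum_k\|x_{k+1}-x_k\|<\infty$, and $x_k$ converges to a point $x^*$ with $\nabla f(x^*)=0$ and $\nabla^2f(x^*)\succeq0$. Moreover, $\|x_k-x^*\|=O(k^{-\delta})$ for some $\delta>0$.
\end{theorem}

\begin{proof}
By (i) and (ii), $x_0$ is regular. If $x_0$ is critical, the sequence is constant, and \eqref{curvineq} gives $\sigma(x_0)=0$. Otherwise no iterate is critical, because $\Phi$ is injective. Then $s_k>0$ and $r_k=f(x_k)-f_\infty>0$ for all $k$. Put $R_k=\sum_{l\ge k}s_l^2$ and $\sigma_k=\sigma(x_k)$.

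\emph{Step 1: an energy estimate.} Let $\tau=\lambda$ for (PP) and $\tau=-\lambda$ for (GM). Near $\Omega$, define
\[
V(x)=f(x)-\frac\tau2\big\langle(2I+\tau\nabla^2f(x))^{-1}\nabla f(x),\nabla f(x)\big\rangle .
\]
Write $G=\nabla f(x)$, $H=\nabla^2f(x)$ and $x'=x+\tau G$. Taylor's formula gives
\[
f(x')-f(x)=\tau\|G\|^2+\frac{\tau^2}2\langle HG,G\rangle+O(\|G\|^3),\qquad\nabla f(x')=(I+\tau H)G+O(\|G\|^2).
\]
Since $(I+\tau H)^2-I=\tau H(2I+\tau H)$, it follows that
\[
V(x')-V(x)=\tau\|G\|^2+O(\|G\|^3).
\]
For $x=x_l$, the point $x'$ is $x_{l-1}$ for (PP) and $x_{l+1}$ for (GM). Also $V(x_l)=f(x_l)+O(s_l^2)\to f_\infty$. Summation over $l$ gives
\begin{equation}\label{energy}
R_k\le(1+o(1))\,\lambda r_k+Cs_k^2 .
\end{equation}

\emph{Step 2: use of the LSEB.} Let $d_k=d(x_k,\lev_{\le f_\infty}f)$. Since $\Omega$ is compact, (ii) gives $d_k^2\le\mu s_k/\lambda$ for large $k$; compare \cite[Lemma 3.1]{Wang}. Expanding $f$ from $x_k$ to a nearest point of the level set, we get
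\[
r_k\le\frac{s_k}\lambda d_k+\frac{\sigma_k}2d_k^2+Cd_k^3 .
\]
Together with \eqref{energy}, this yields
\begin{equation}\label{lower}
R_k\le(1+o(1))\,\frac\mu2\,\sigma_ks_k+Cs_k^{3/2}.
\end{equation}
In particular $R_k\le Cs_k$, and so $1/R_{k+1}-1/R_k\ge s_k^2/R_k^2\ge C^{-2}$. Hence $R_k=O(1/k)$ and $s_k=O(k^{-1/2})$.

\emph{Step 3: conclusion.} By (iii), we can choose $\Lambda>\frac{\sqrt3}2M$ and $\kappa$ with $\vartheta\Lambda\mu/2<\kappa<1/\ln2$. Proposition \ref{curv} now applies. Inserting \eqref{curvineq} in \eqref{lower} gives \eqref{hyp} for large $k$, and then for all $k\ge1$ after enlarging $C$. By Lemma \ref{hardy} and the Cauchy-Schwarz inequality,
\[
\sum_{l\ge k}s_l=O(k^{-\beta/2}).
\]
So the sequence has finite length and converges to a critical point $x^*$ at the stated rate. By Kronecker's lemma, $m_k\le\frac1{2k}\sum_{l\le2k}ls_l\to0$. A second use of \eqref{curvineq} gives $\sigma(x^*)=0$.
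\end{proof}

For convergence of the values, nothing needs to be assumed at the minimizers.

\begin{corollary}\label{cor}
Let $f$ be coercive with an $L$-Lipschitz gradient, and let $0<\lambda<1/L$. Assume that every critical point is a global minimizer or a strict saddle, and that $\mathrm E(\mu,M)$ holds at every strict saddle, with $\mu M<C_*/\vartheta$. Then $f(x_k)\to\min f$ for almost every $x_0$.
\end{corollary}

\begin{proof}
The sequence is bounded by \eqref{descent}. If $f_\infty>\min f$, then $\Omega$ consists of strict saddles, and Theorem \ref{main} shows that $x_0\in\mathcal N$.
\end{proof}

Via Moreau envelopes, the theorem also covers nonsmooth functions. Recall that $F$ is $\rho$-weakly convex if $F+\frac\rho2\|\cdot\|^2$ is convex.

\begin{corollary}\label{moreau}
Let $F:\R^n\to(-\infty,\infty]$ be proper, closed and $\rho$-weakly convex. Let $\lambda>0$ satisfy $\lambda\rho\le1/2$, let $0<t<1$, and consider
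\[
x_{k+1}=(1-t)x_k+tP_\lambda F(x_k).
\]
For almost every $x_0$ the following holds. Assume that $\{x_k\}$ is bounded, that $\mu M<C_*\frac{1-t}{1+t}$, and that at every cluster point $\bar x$:
\begin{enumerate}
\item[(i)] $F$ satisfies the LSEB with exponent $2$ and constant $\mu$;
\item[(ii)] $e_\lambda F$ is $C^3$ near $\bar x$, and $\|\nabla^3e_\lambda F(\bar x)\|\le M$.
\end{enumerate}
Then $\{x_k\}$ has finite length, and its limit $x^*$ satisfies $0\in\partial F(x^*)$ and $\nabla^2e_\lambda F(x^*)\succeq0$.
\end{corollary}

\begin{proof}
Put $f=e_\lambda F$. By \cite[Lemma 2.5]{DD}, $\nabla f=(I-P_\lambda F)/\lambda$ is $1/\lambda$-Lipschitz, and the critical points of $f$ and of $F$ are the fixed points of $P_\lambda F$. The iteration is thus (GM) for $f$ with step size $t\lambda$, and $\vartheta=\frac{1+t}{1-t}$.

We transfer the LSEB as in the proof of \cite[Theorem 4.1]{Wang}. Let $\bar x$ be a cluster point. Then $f(\bar x)=F(\bar x)$, and $\lev_{\le F(\bar x)}F\subseteq\lev_{\le f(\bar x)}f$ because $f\le F$. For $x$ near $\bar x$, the point $y=P_\lambda F(x)$ is near $\bar x$, and it satisfies $F(y)\le f(x)$ and $\nabla f(x)\in\partial F(y)$. So either $F(y)\le F(\bar x)$, or (i) applies at $y$. In both cases,
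\[
d(x,\lev_{\le f(\bar x)}f)\le\lambda\|\nabla f(x)\|+\big(\mu\|\nabla f(x)\|\big)^{1/2}.
\]
Hence $f$ satisfies $\mathrm E(\mu',M)$ at $\bar x$ for every $\mu'>\mu$, and Theorem \ref{main} applies.
\end{proof}

\section{Sharpness of the constant}\label{s5}

We begin with a spiral in the plane. Fix $c\ge1$, and let $(r,\theta)$ be polar coordinates of $u\in\R^2$. For $r>1$, put
\[
z(r)=\frac1{r-1}-\frac{\ln r}c,\qquad t=z-\theta,\qquad a(u)=\exp(-cz+c\sin t),
\]
and put $a(u)=0$ for $r\le1$. The function $a$ is $C^\infty$ and coercive, its Hessian is bounded, and all its derivatives vanish on the closed unit disc. For $r>1$,
\begin{equation}\label{grada}
\partial_\theta a=-ca\cos t,\qquad\partial_ra=ca(1-\cos t)|z'|\ge0,\qquad ca=-\partial_\theta a+\frac{\partial_ra}{|z'|}.
\end{equation}
In particular, $\nabla a\ne0$ for $r>1$.

For $0<\delta<1$, the pairs $(\theta,t)\in(\theta_0,\infty)\times(-\delta,0)$ parametrize an open strip $\mathcal S$ that winds towards the unit circle. In $\mathcal S$ we regard $\theta$ as a real number. There, as $\theta\to\infty$,
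\[
a=e^{-c\theta}(1+O(\delta)),\qquad|z'|\sim\theta^2,\qquad z''=O(\theta^3),\qquad\|\nabla a\|=O(a\theta^2).
\]
Moreover, $\|\nabla^2a\|=O(a(u)\theta^4)$ within distance $\theta^{-2}$ of $u\in\mathcal S$. The constants in $O(\delta)$ depend only on $c$.

\begin{lemma}\label{spiral}
Given $\delta$ and $C$, the following holds if $\theta_0$ is large. Let $u\in\mathcal S$, $0<\lambda\le1$ and $\|u^+-u+\lambda\nabla a(u)\|\le C\lambda a(u)^{3/2}$. Then $u^+\in\mathcal S$, $\theta^+>\theta$, and
\begin{equation}\label{dtheta}
\theta^+-\theta=\lambda ce^{-c\theta}\big(1+O(\delta)+o(1)\big)\qquad(\theta\to\infty),
\end{equation}
uniformly in $\lambda$.
\end{lemma}

\begin{proof}
By \eqref{grada} and Taylor's formula for the functions $\theta$ and $z$,
\[
\theta^+-\theta=\lambda ca\,[\cos t+o(1)],\qquad t^+-t=\lambda ca\,[(1-\cos t)z'^2-\cos t+o(1)].
\]
The first relation gives \eqref{dtheta} and $\theta^+>\theta$. The second gives $|t^+-t|=o(\theta^{-3})$, so $t^+<0$ if $t<-\theta^{-3}$. If $-\theta^{-3}\le t<0$, the second bracket is negative, and again $t^+<0$. Similarly, $t^+>-\delta$ if $t>-\delta/2$. If $t\le-\delta/2$, the second bracket is positive, so $t^+>t>-\delta$.
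\end{proof}

We shall also use the function
\[
W(s)=\frac{(s-1)^2}{6(1+s)}\qquad(s\ge0).
\]
It satisfies $W(0)=1/6$ and $W'(0)=-1/2$, and $W'$ vanishes only at $s=1$.

\begin{theorem}\label{sharp}
Let $\mu,M>0$ satisfy $\mu M>C_*$. Then there are a dimension $n$, a coercive $C^\infty$ function $f:\R^n\to\R$ with Lipschitz gradient, a nonempty open set $U\subseteq\R^n$ and $\lambda_0>0$ such that:
\begin{enumerate}
\item[(a)] every critical point of $f$ is a global minimizer or a strict saddle;
\item[(b)] $\mathrm E(\mu,M)$ holds at every strict saddle;
\item[(c)] for both {\rm(PP)} and {\rm(GM)}, every $\lambda\in(0,\lambda_0]$ and every $x_0\in U$, the cluster set of $\{x_k\}$ is a circle of strict saddles. In particular, $\{x_k\}$ does not converge, and $\lim f(x_k)>\min f$.
\end{enumerate}
\end{theorem}

\begin{proof}
\emph{Step 1: the function.} Fix $\kappa>1/\ln2$ with $4\kappa/\sqrt3<\mu M$. For a function $B$ on $\R$, put $I_B(s)=\int_0^\infty B(s-\tau)e^{-\tau}d\tau$. If $B(s)=\kappa|s|$, then $I_B$ is smallest at $s=\ln2$, where it equals $\kappa\ln2>1$. If $B(s)=\min\{\kappa|s|,A\}$ with $A$ large, we still have $\inf I_B>1$. Indeed, $I_B\ge3/2$ outside a compact interval that does not depend on $A\ge2$, and on that interval $I_B$ converges uniformly as $A\to\infty$.

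A uniformly small change of this truncation gives a smooth even function $B\ge0$ with $\inf I_B>1$ and $|B'|\le\kappa$. We can arrange that $B=0$ near $0$, that $B$ is constant outside a compact interval, and that $B'=0$ wherever $B=1$.

For large $c$, let $b$ be the smooth $2\pi$-periodic function with $b(\theta)=B(c\theta)$ for $|\theta|\le\pi$. Then $b(\theta-\tau)=B(c(\theta-\tau))$ for $|\theta|\le\pi$ and $0\le\tau\le\pi/2$. So, for large $c$,
\begin{equation}\label{p0}
p_0(\theta):=c\int_0^\infty b(\theta-\tau)e^{-c\tau}d\tau\ge\inf I_B-e^{-c\pi/2}\max B>1 .
\end{equation}
We also take $c$ so large that
\begin{equation}\label{prod}
\frac2c\,M_0<\mu M,\qquad\text{where }M_0=\frac2{\sqrt3}(\kappa c+2\max B).
\end{equation}
Choose $m$ such that $b$ vanishes on an arc of length $2\pi/m$. With $\chi(r)=e^{1-1/r}$, put
\[
b_i(u)=\chi(r)\,b(\theta-2\pi i/m),\qquad b_i(0)=0\qquad(1\le i\le m).
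\]
These functions are smooth and nonnegative, and at every $u$ at least one of them vanishes. For $x=(u,y)\in\R^2\times\R^m$, define
\[
f(u,y)=a(u)+\frac12\sum_{i=1}^mb_i(u)\frac{y_i^2}{1+y_i^2}+W(\|y\|^2).
\]
This function is $C^\infty$, nonnegative and coercive, and its Hessian is bounded, by $L$ say. We have
\begin{equation}\label{dy}
\partial_{y_i}f=g_i\,y_i,\qquad g_i(x)=\frac{b_i(u)}{(1+y_i^2)^2}+2W'(\|y\|^2),\qquad|g_i|\le L.
\end{equation}
We shall prove (a) and (c), and that $\mathrm E(\mu',M_0)$ holds at the strict saddles for every $\mu'>2/c$. By \eqref{prod}, the multiple $(M/M_0)f$ then has all the required properties, after rescaling $\lambda_0$.

\emph{Step 2: the critical points.} For $u\ne0$, every term of $\partial_rf$ is nonnegative, and $\chi'>0$. So at a critical point $b_i(u)y_i=0$ for all $i$, and this is also true if $u=0$. Since $\nabla b_i=0$ wherever $b_i=0$, we get $\nabla a(u)=0$, that is, $r\le1$. By \eqref{dy}, either $\|y\|=1$ or $y=0$. In the first case $f=0=\min f$. In the second case $f=1/6$, and the Hessian is diagonal with entries $0,0,b_1(u)-1,\dots,b_m(u)-1$. One of these equals $-1$. This proves (a).

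\emph{Step 3: the constants.} Let $\bar x=(\bar u,0)$ with $\|\bar u\|\le1$. The third derivative at $\bar x$ is the cubic form $(v,y)\mapsto3\sum_i\langle\nabla b_i(\bar u),v\rangle y_i^2$. On the unit sphere, $3\|v\|\|y\|^2\le2/\sqrt3$. Since $\chi(r)\le r$ and $\chi'\le2$, we have $\|\nabla b_i\|\le\kappa c+2\max B$. Hence $\|\nabla^3f(\bar x)\|\le M_0$.

Now let $x\to\bar x$ with $f(x)>1/6$, and write $G=\|\nabla f(x)\|$. If $b_i(\bar u)\ne1$, then \eqref{dy} gives $y_i=O(G)$, so $y_i^2=o(G)$. If $b_i(\bar u)=1$, then $\partial_rb_i$ is bounded below near $\bar u$ by a positive number, so $y_i^2=O(\partial_rf)=O(G)$. Thus $\|y\|^2=O(G)$, and
\[
f(x)-\frac16=a(u)+\frac12\langle y,\nabla_yf(x)\rangle+O(\|y\|^4)=a(u)+o(G).
\]
If $\|\bar u\|<1$, then $a=0$ near $\bar u$. If $\|\bar u\|=1$, then $b_i(\bar u)=1$ implies $\partial_\theta b_i(\bar u)=0$, because $\chi(1)=1$. Hence $\partial_\theta a=\partial_\theta f+o(G)$. Also $0\le\partial_ra\le\partial_rf\le G$, and $|z'|\to\infty$ as $r\downarrow1$. So \eqref{grada} gives $ca\le(1+o(1))G$. In all cases,
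\[
f(x)-\frac16\le\Big(\frac1c+o(1)\Big)G.
\]
Choose $i$ with $b_i(u)=0$, and move $y_i$ away from $0$ by a small amount $\tau$. Only the term $W(\|y\|^2)$ changes, and it decreases by at least $(\frac12-o(1))\tau^2$. Therefore
\[
d^2(x,\lev_{\le1/6}f)\le(2+o(1))\Big(f(x)-\frac16\Big)\le\Big(\frac2c+o(1)\Big)G,
\]
which is the required LSEB.

\emph{Step 4: an invariant open set.} By \eqref{p0}, there is $\epsilon>0$ such that the periodic function $p=p_0-1-3\epsilon$ is positive. It satisfies $p+p'/c=b-1-3\epsilon$. Put
\[
\beta_i(\theta)=b(\theta-2\pi i/m)-1,\qquad Q_i(\theta)=c^{-2}e^{c\theta}p(\theta-2\pi i/m).
\]
Then $Q_i'=c^{-1}e^{c\theta}(\beta_i-3\epsilon)$. Define
\[
U=\{(u,y):\ u\in\mathcal S,\ |y_i|<e^{-Q_i(\theta)}\text{ for all }i\}.
\]
We take $\delta$ and $\lambda_0\le\min\{1,1/(2L)\}$ small, and then $\theta_0$ large.

Let $x\in U$ and $x^+=\Phi(x)$. As $\theta\to\infty$ we have $\|y\|=o(a^2)$. Hence $\nabla_uf(x)=\nabla a(u)+o(a^2)$ and
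\[
\|x^+-x\|\le2\lambda\|\nabla f(x)\|=O(\lambda a\theta^2).
\]
By \eqref{dy}, $y_i^+=(1-\lambda g_i(x))y_i$ for (GM), and $y_i^+=y_i/(1+\lambda g_i(x^+))$ for (PP). In particular $\|y^+\|\le2\|y\|$, so $\nabla_uf(x^+)=\nabla a(u)+O(a^2\theta^6)$. Thus Lemma \ref{spiral} applies to both methods, and $u^+\in\mathcal S$.

Both $g_i(x)$ and $g_i(x^+)$ equal $\beta_i(\theta)+o(1)$. For small $\lambda_0$ and large $\theta_0$, this gives
\[
|y_i^+|\le|y_i|\,e^{-\lambda(\beta_i(\theta)-\epsilon)}.
\]
For small $\delta$ and large $\theta_0$, \eqref{dtheta} and the mean value theorem give
\[
Q_i(\theta^+)-Q_i(\theta)\le\lambda(\beta_i(\theta)-2\epsilon).
\]
So $|y_i|e^{Q_i(\theta)}$ does not increase, and $x^+\in U$.

For $x_0\in U$, \eqref{dtheta} now shows that $\theta_k\to\infty$ and $\theta_{k+1}-\theta_k\to0$. Hence $\|u_k\|\to1$ and $y_k\to0$, and the cluster set is the circle $\{\|u\|=1,\ y=0\}$. This proves (c).
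\end{proof}

\begin{remark}
Theorem \ref{sharp} shows that $C_*$ is optimal in Theorem \ref{main} and Corollary \ref{cor} for (PP), and optimal for (GM) in the limit $\lambda L\to0$. It also settles the role of the exponent. At the strict saddles, its function satisfies the LSEB with every exponent $\gamma>2$ and every constant, so no such exponent can replace $2$. On the other hand, the LSEB with an exponent $\gamma<2$ at the cluster points gives the LSEB with exponent $2$ and an arbitrarily small constant, so that (iii) is then automatic.
\end{remark}

The last example satisfies the hypotheses of Theorem \ref{main} at every critical point, but does not have the KL property. It also shows that the exceptional set cannot be removed.

\begin{example}\label{ex}
On $\R^2\times\R$, let
\[
f(u,y)=a(u)+W(y^2)+\frac{\|u\|^2}{1+\|u\|^2}\cdot\frac{y^4}{1+y^4}.
\]
This function is $C^\infty$ and coercive, and its Hessian is bounded, by $L$ say. We have $\partial_rf>0$ when $u\ne0$ and $y\ne0$. So the critical points are the two nondegenerate minimizers $(0,\pm1)$ and the strict saddles $(\bar u,0)$ with $\|\bar u\|\le1$.

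At the minimizers, the LSEB holds with exponent $1$, and $\|\nabla^3f\|$ equals a number $M$ that does not depend on $c$. At the saddles, $\nabla^3f=0$. Near a saddle we have $|y|=O(\|\nabla f\|)$, $\nabla a=\nabla_uf+O(y^4)$ and $f-1/6\le a$. Thus \eqref{grada} gives $f-1/6\le(1/c+o(1))\|\nabla f\|$. Moving $y$ away from $0$, as in Step 3 above, yields the LSEB with exponent $2$ and constant $3/c$.

Hence $\mathrm E(3/c,M)$ holds at every critical point. Take $c>9M/C_*$ and $\lambda\le\min\{1,1/(2L)\}$, so that $\vartheta\le3$. By Theorem \ref{main}, both methods converge to a global minimizer from almost every initial point.

However, the plane $y=0$ is invariant, and $f=a+1/6$ on it. By Lemma \ref{spiral}, applied as in Step 4, a sequence that starts in $\mathcal S\times\{0\}$ has the whole unit circle as its cluster set. A bounded sequence of either method converges as soon as $f$ has the KL property at one of its cluster points \cite[Theorem 2.9]{ABS}. So at every point of this circle the KL property fails, for every desingularizing function.
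\end{example}

\section{Concluding remarks}\label{s6}

At the exponent $2$, the LSEB does not make every bounded sequence converge. For functions that are $C^3$ near the cluster points, it makes almost every bounded proximal sequence converge to a second-order critical point when $\mu M<4/(\sqrt3\ln2)$, and no larger constant works in all dimensions. The factor $\sqrt3$ comes from the speed of the Hessian eigenvalues along nearly critical paths. The factor $\ln2$ is the norm of the averaging operation $s\mapsto m$ in Lemma \ref{hardy}.

Three points remain open. The first is the case $\mu M=C_*$. The second is the best constant in a fixed dimension, since the dimension in our construction grows as $\mu M\downarrow C_*$. The third is the best constant for the gradient method with a fixed value of $\lambda L$, for which we have not shown that the factor $\vartheta$ is necessary.

\end{document}
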